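# Memoryless Extremum Seeking for Fully Actuated Mechanical Systems: A Trace Criterion and the Optimal Pointing Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a fully actuated Euler–Lagrange system admits exponential extremum seeking by a memoryless law, that is, a torque depending only on time and the current cost value. The inertia $M$, damping $D$, load, input matrix and cost are smooth and unknown, apart from a priori bounds. The cost has a nondegenerate minimizer, which is its only critical point in a compact sublevel set. Let $\gamma_0$ be the infimum, over the uncertainty class, of $\frac1n\operatorname{tr}(M^{-1}D)$ at the minimizer. We prove that one smooth memoryless law can drive the configuration error and the velocity exponentially to zero, for all plants and from prescribed compact sets of initial states, if and only if $\gamma_0>0$. In particular, one damped joint suffices. The supremum of the pointing rates compatible with bounded velocities is then exactly $\gamma_0$. The law is not periodic, its torque is not uniformly bounded, and the measurement is assumed exact.

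## 1. Introduction

An antenna, a solar panel or a sensor carried by a robot arm often has to be oriented so that a measured signal is as strong as possible. The best orientation is unknown, and the joint angles may be unavailable. Extremum seeking addresses such problems by perturbing the input and using the response of the measured cost (Krstić and Wang, 2000; Dürr et al., 2013).

For torque-controlled systems, the main tool is the symmetric product approximation (Bullo, 2002). Suttner (2023) uses it, with a high-pass filter, to prove practical stability under strict dissipation, zero drift, and two conditions that match the gains to the inertia. Nonzero drift, such as gravity, is left open there. Suttner and Krstić (2023) treat undamped systems on Lie groups, and Elgohary and Eisa (2025) and Wang (2026) give further designs for second-order systems. These controllers have internal dynamics and give practical convergence. Exact exponential convergence for static maps is obtained by Yilmaz et al. (2025) with time-varying gains and filters.

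Wang, Ashrafiuon and Nersesov (2025) propose an antenna pointing law with no internal state, in which the cost multiplies a dither and is applied as a torque. Their analysis is local and practical. It assumes a separable cost, damping on both axes, no gravity, and one sufficiently small gain. The difficulty is that the averaged force is not conservative when the dither is not matched to the inertia. Their work raises a basic question: for which mechanical systems can a controller without memory find the optimum, and how fast?

We answer this question for exponential convergence in the fully actuated case. Consider plants with $n$ degrees of freedom and uniformly bounded smooth data. Suppose that each cost has a nondegenerate minimizer $q_*$ and no other critical point in a compact sublevel set. Let $\gamma_0$ be the infimum of $\frac1n\operatorname{tr}(M^{-1}D)(q_*)$. The contributions are as follows.

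(i) If the configuration error decays at rate $a>0$ and the velocity at rate $b$, then $a+b\le\gamma_0$. This follows from Liouville's formula.

(ii) Conversely, if $a+b<\gamma_0$ and $b\le a/2$, one memoryless law attains these rates semiglobally for all the plants. Without a load, $b\le a$ suffices. The cost need not be convex or separable, its minimum value is unknown, and the damping may be singular or indefinite.

Thus exponential memoryless seeking is possible exactly when $\gamma_0>0$. Knowing the plant and the minimizer would not improve the worst-case pointing rate. The result concerns what is possible in principle: the law is not periodic, uses unbounded torques, and assumes exact measurements.

Trace criteria are classical for linear systems stabilized by vibration, noise or rotation (Meerkov, 1980; Arnold et al., 1983; Crauel et al., 2007). We borrow from them the idea of sharing dissipation among the modes. Those results add terms that act on the full state. Here the mixing must be produced through one scalar output of an unknown nonlinear plant, and the differential of that output vanishes at the target. To our knowledge, no result of type (ii) was previously available.

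Section 2 states the problem and proves the upper bound. Section 3 constructs and analyzes the law. Section 4 applies the result to the antenna, and Section 5 concludes.

## 2. Problem Statement and Preliminaries

*Notation:* The Euclidean norm is $|\cdot|$, the identity matrix is $I$, and $e_1,\dots,e_n$ is the standard basis. "Uniform" means independent of the plant. The letter $K$ denotes uniform constants. They may depend on design quantities fixed earlier, but never on the scales $r,v$ introduced below. The symbols $O(\cdot)$ and $o(\cdot)$ are uniform in the same sense.

### 2.1 Modeling of the Mechanical System

Consider

$$M(q)\ddot q+C(q,\dot q)\dot q+D(q)\dot q+g(q)=B(q)\tau,\qquad y=h(q), \tag{1}$$

with $q,\tau\in\mathbb R^n$ and smooth data. The inertia $M$ is symmetric positive definite, $C\dot q$ is the associated Coriolis and centrifugal term, and $B$ is invertible. The matrix $D$ and the load $g$ are arbitrary.

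With $G:=M^{-1}B$ and $\xi:=G^{-1}\dot q$, system (1) becomes

$$\dot q=G(q)\xi,\qquad \dot\xi=\tau+\Gamma(q,\xi)-A(q)\xi+w(q). \tag{2}$$

Here $\Gamma$ is homogeneous quadratic in $\xi$, $A:=B^{-1}DG$, and $w:=-B^{-1}g$. Note that $\operatorname{tr}A=\operatorname{tr}(M^{-1}D)$. We put $p:=G^\top\nabla h$, so that $\dot y=p^\top\xi$.

### 2.2 Problem Statement

A *memoryless law* is a feedback $\tau=F(t,y)$ with $F:[0,\infty)\times\mathbb R\to\mathbb R^n$ smooth. The designer knows only a nonempty family $\mathcal P$ of possible plants. We assume that the following hold with a common constant $c\ge1$.

**Assumption 1.** Each cost $h$ attains its minimum $h_*$ at a point $q_*$. Each plant comes with a level $\bar h\ge h_*+1/c$ such that $Q:=\{h\le\bar h+1/c\}$ has diameter at most $c$ and

$$|\nabla h(q)|\ge|q-q_*|/c\qquad\text{for all }q\in Q.$$

**Assumption 2.** Let $Q^+$ be the set of points within distance $1$ of the convex hull of $Q$. For each $k$, the functions $M^{\pm1},B^{\pm1},D,g,h$ and their derivatives up to order $k$ are uniformly bounded on $Q^+$.

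An initial state is *admissible* if $h(q(0))\le\bar h$ and $|\dot q(0)|\le c$.

**Remark 1.** For a single plant, it is enough that $Q$ be compact and that its only critical point be the nondegenerate minimizer. This includes negative Gaussian beam patterns with arbitrary principal axes. The quantities $q_*$, $h_*$ and $\bar h$ may vary over $\mathcal P$.

The assumptions give $H:=\nabla^2h(q_*)\ge I/c$ and

$$K^{-1}|q-q_*|^2\le h(q)-h_*\le K|q-q_*|^2\qquad\text{on }Q. \tag{3}$$

For the lower bound, a gradient step with a small uniform step size shows that $|\nabla h|^2\le K(h-h_*)$ on $Q$.

### 2.3 Convergence Rates and Phase Volume

**Definition 1.** Let $a>0$ and $b\in\mathbb R$. A law *achieves the rates $(a,b)$* if there is a constant $K$ such that, for every plant and every admissible initial state, the solution exists for all $t\ge0$ and

$$|q(t)-q_*|\le Ke^{-at},\qquad|\dot q(t)|\le Ke^{-bt}. \tag{4}$$

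The velocity in (4) is the physical velocity, including the dither. Define

$$\gamma:=\frac1n\operatorname{tr}\big(M(q_*)^{-1}D(q_*)\big),\qquad\gamma_0:=\inf_{\mathcal P}\gamma .$$

**Proposition 1.** *Suppose that, for one plant under a memoryless law, (4) holds on a set of initial states of positive measure. Then $a+b\le\gamma$.*

*Proof.* In the variables $(q,M\dot q)$, the inertial part of (1) is Hamiltonian. The terms $g(q)$ and $B(q)F(t,h(q))$ do not depend on the momentum. Hence the closed-loop vector field has divergence $-\operatorname{tr}(M^{-1}D)(q)$.

Along solutions satisfying (4), the divergence is $-n\gamma+O(e^{-at})$. By Liouville's formula, the image of the initial set at time $t$ has volume at least a positive multiple of $e^{-n\gamma t}$. By (4), this volume is $O(e^{-n(a+b)t})$. ∎

## 3. Main Results

### 3.1 Control Law

A *segment* of duration $T$ is a smooth law on $[0,T]\times\mathbb R$ that vanishes for $t$ near $0$ and $T$. Segments concatenate smoothly. Every segment constructed below is the same for all plants. We use three kinds:

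- A *capture* brings the configuration close to $q_*$, at the price of a large velocity.
- A *hold* traps the state near $q_*$ while the damping acts. Individual modes may grow, but their damping rates add up to $n\gamma$.
- A short *maneuver* exchanges two modes, or trades position error for velocity.

Alternating holds with exchanges exposes each modal amplitude to each damping rate in turn.

Captures and holds use the dither law

$$\tau=\frac{\partial X}{\partial t}(t,y),\qquad X(t,y):=2\sum_{k=1}^n\sqrt{\lambda_k\sigma(t,y)}\,\sin(k\Omega t)\,e_k. \tag{5}$$

Here $\sigma>0$ is smooth, $\Lambda:=\operatorname{diag}\{\lambda_k\}>0$, and $\Omega\in(2\pi/T)\mathbb N$. The derivative is taken at fixed $y$, so the measurement is not differentiated. For positive costs, $\sigma=y^2$ gives a law of the type used by Wang et al. (2025).

### 3.2 Averaging Analysis

Under (5), the variable $\tilde\xi:=\xi-X(t,h(q))$ satisfies

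$$\dot q=G(\tilde\xi+X),\qquad \dot{\tilde\xi}=-X_y\,p^\top(\tilde\xi+X)+\Gamma(q,\tilde\xi+X)-A(\tilde\xi+X)+w. \tag{6}$$

Averaging over the sinusoids, as in Bullo (2002), gives

$$\dot q=G\xi,\qquad\dot\xi=-\sigma_y(t,h)\Lambda p+\sigma(t,h)\kappa_\Lambda+\Gamma(q,\xi)-A\xi+w, \tag{7}$$

where $\kappa_\Lambda(q):=2\sum_k\lambda_k\Gamma(q,e_k)$.

**Proposition 2.** *Fix $T,\sigma,\Lambda$. Consider plants and initial states for which the solutions $(\bar q,\bar\xi)$ of (7) exist on $[0,T]$, with $\bar q\in Q$ and $\bar\xi$ uniformly bounded. Let $\sigma_M$ be a uniform bound for $\sigma(t,h(q))$ on $[0,T]\times Q^+$. For every $\epsilon>0$, there is a segment of duration $T$ under which the corresponding solutions of (2) satisfy*

$$|q-\bar q|\le\epsilon,\quad|\xi-\bar\xi|\le\epsilon+2\sqrt{\sigma_M\operatorname{tr}\Lambda}\quad\text{on }[0,T],\qquad|\xi(T)-\bar\xi(T)|\le\epsilon .$$

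*Proof.* The vector fields (6) and (7) differ by finitely many terms. Each is a sinusoid whose frequency is a nonzero multiple of $\Omega$, times a field that is uniformly $C^1$-bounded near the averaged solutions. Integration by parts and Gronwall's inequality give $(q,\tilde\xi)-(\bar q,\bar\xi)=O(1/\Omega)$.

Moreover, $|X|\le2\sqrt{\sigma_M\operatorname{tr}\Lambda}$, and $X=0$ at $t=0,T$. Fix a large $\Omega$ and cut off the torque smoothly on short intervals at both ends. By Gronwall's inequality, the effect of the cutoff tends to zero uniformly with the length of these intervals. ∎

Next, we magnify the dynamics near the minimizer. Put $G_*:=G(q_*)$ and $E:=(G_*^\top HG_*)^{1/2}$. The unknown matrix $E$ lies in a compact convex set

$$\mathcal E:=\{E=E^\top:\ c_1^{-1}I\le E\le c_1I\}$$

with $c_1$ uniform. For a length scale $r>0$ and a velocity scale $v>0$, define

$$z=(x,\zeta):=\Big(\frac{EG_*^{-1}(q-q_*)}{r},\ \frac{E\xi}{v}\Big),\qquad\delta:=\frac rv,\qquad s:=\frac t\delta .$$

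Let $\mathcal B(r,v)$ be the set of states with $|z|\le1$. These coordinates are used only in the analysis. With a prime denoting $d/ds$, system (2) reads

$$x'=EG_*^{-1}GE^{-1}\zeta,\qquad\zeta'=\frac r{v^2}E(\tau+w)+rE\,\Gamma(q,E^{-1}\zeta)-\delta EAE^{-1}\zeta . \tag{8}$$

For bounded $x$, Taylor's formula gives

$$\frac{h}{r^2}=\frac{h_*}{r^2}+\frac{|x|^2}2+O(r),\qquad\frac pr=Ex+O(r), \tag{9}$$

and the $x$-derivatives of the remainders are also $O(r)$. Let $\bar w$ be the supremum of $|w|$ over all plants and their sets $Q^+$. The small parameter is

$$\Delta(r,v):=r+\frac rv+\bar w\,\frac r{v^2}.$$

Apply $\tau=(v^2/r)f(t/\delta,y/r^2)$, where $f$ is a fixed segment that is $2\pi$-periodic in its second argument. On bounded sets, (8) is then an $O(\Delta)$ perturbation of

$$x'=\zeta,\qquad\zeta'=Ef(s,Y(x)),\qquad Y(x):=\phi+\tfrac12|x|^2, \tag{10}$$

where $\phi:=h_*/r^2\bmod2\pi$ is unknown.

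The next result provides the maneuvers. One segment realizes a prescribed function of the unknown matrix $E$. The proof uses a closed semigroup generated by kicks and drifts, a method used for known systems by Kazandjian et al. (2025) and Beauchard and Pozzoli (2026).

**Proposition 3.** *Let $P:\mathcal E\to GL_n(\mathbb R)$ be continuous, and let $R,\epsilon>0$. There exist $T_1,K,\Delta_0>0$ with the following property. Whenever $\Delta(r,v)\le\Delta_0$, there is a segment of duration $\delta T_1$ under which every solution with $|z(0)|\le R$ satisfies $|z|\le K$ throughout and ends within $\epsilon$ of*

$$\big(P(E)x(0),\ P(E)^{-1}\zeta(0)\big).$$

*Proof.* By Gronwall's inequality, it suffices to treat (10). Its solutions are uniformly bounded on the segment because $f$ is bounded.

Regard the end-point maps of (10), for all segments of all durations, as functions of $(E,\phi,z)$. Let $\mathcal G$ be their closure under convergence that is uniform in $(E,\phi)$ and locally uniform in $z$. Then $\mathcal G$ is closed under composition. Define drifts and kicks by

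$$\mathsf D_t(x,\zeta):=(x+t\zeta,\zeta),\qquad\mathsf K[V](x,\zeta):=(x,\zeta+V(E,\phi,x)).$$

*Step 1: basic operations.* The choice $f=0$ gives $\mathsf D_t\in\mathcal G$ for $t>0$. Short pulses give $\mathsf K[Ef_0(Y)]\in\mathcal G$ for every smooth $2\pi$-periodic $f_0$. For $\alpha\in\mathbb R^n$, the translation $x\mapsto x+E\alpha$ belongs to $\mathcal G$, since it is the limit of $\mathsf K[-E\alpha/t]\,\mathsf D_t\,\mathsf K[E\alpha/t]$ as $t\to0$. For smooth $V$,

$$\mathsf K[-V/\sqrt t]\;\mathsf D_t\;\mathsf K[2V/\sqrt t]\;\mathsf D_t\;\mathsf K[-V/\sqrt t]\ \longrightarrow\ \mathsf K[-2V_xV]. \tag{11}$$

Indeed, the successive positions are $x_1=x-\sqrt t\,V(x)+O(t)$ and $x_2=x+O(t)$. The velocity changes by $(2V(x_1)-V(x)-V(x_2))/\sqrt t$.

*Step 2: a product rule.* Fix $j$ and write $\partial:=(Ee_j)^\top\nabla_x$. Let $\mathcal F$ consist of the continuous complex functions $u(E,\phi,x)$ such that

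$$\mathsf K[\operatorname{Re}(\mu u)Ee_j]\in\mathcal G\qquad\text{for all }\mu\in\mathbb C .$$

This is a closed complex vector space. It contains $e^{iY}$ and is invariant under complex conjugation and under $x\mapsto x+E\alpha$.

Let $u_1,u_2\in\mathcal F$ be smooth, with moduli independent of $x$, and put $u:=u_1+\overline{\mu u_2}$. Apply (11) to $(\operatorname{Re}u)Ee_j$ and to $(\operatorname{Im}u)Ee_j$, and compose the results. This gives the kick by

$$-\partial|u|^2\,Ee_j=-2\operatorname{Re}\big(\mu\,\partial(u_1u_2)\big)Ee_j .$$

Since $\mu$ is arbitrary, $\partial(u_1u_2)\in\mathcal F$.

*Step 3: arbitrary linear kicks.* Take $u_1=e^{iY(x+E\beta+E\alpha/2)}$ and $u_2=e^{-iY(x+E\beta-E\alpha/2)}$. The unknown phase $\phi$ cancels in their product, and Step 2 gives

$$(\alpha^\top E^2e_j)\exp\big(i\alpha^\top Ex+i\alpha^\top E^2\beta\big)\in\mathcal F\qquad\text{for all }\alpha,\beta\in\mathbb R^n. \tag{12}$$

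The set $U:=\{\alpha:\alpha^\top E^2e_j>0\text{ for all }E\in\mathcal E\}$ is an open convex cone containing $e_j$. Any $\alpha\in U$ is the sum of a basis $\alpha_1,\dots,\alpha_n\in U$, obtained by perturbing $n$ copies of $\alpha/n$. Repeated use of Step 2 on the functions (12) yields

$$\psi_0(E)\exp\Big(i\sum_k\alpha_k^\top E^2\beta_k\Big)e^{i\alpha^\top Ex}\in\mathcal F\qquad\text{for all }\beta_1,\dots,\beta_n .$$

Here $\psi_0$ is a product of factors $\alpha_k^\top E^2e_j$ and $(\alpha_1+\dots+\alpha_k)^\top E^2e_j$. It is therefore positive and independent of the $\beta_k$.

The functions $\exp(i\sum_k\alpha_k^\top E^2\beta_k)$ span a self-adjoint unital algebra that separates the points of $\mathcal E$. By the Stone–Weierstrass theorem, $\psi(E)e^{i\alpha^\top Ex}\in\mathcal F$ for every continuous $\psi$ and every $\alpha\in U$. Consequently,

$$\psi(E)\,\alpha^\top Ex=\lim_{t\downarrow0}\psi(E)\frac{e^{2it\alpha^\top Ex}-e^{it\alpha^\top Ex}}{it}\in\mathcal F .$$

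Since $U$ spans $\mathbb R^n$ and $j$ is arbitrary, $\mathcal G$ contains all kicks by $\psi(E)Ee_je_k^\top Ex$ with $\psi$ real and continuous. Hence it contains $\mathsf K[S(E)x]$ for every continuous real matrix function $S$.

*Step 4: the required map.* The map $\mathsf J:=\mathsf K[-x]\,\mathsf D_1\,\mathsf K[-x]$ sends $(x,\zeta)$ to $(\zeta,-x)$. Thus $\mathsf J^{-1}=\mathsf J^3\in\mathcal G$. Conjugating a linear kick by $\mathsf J$ shows that $\mathsf U(x,\zeta):=(x+P\zeta,\zeta)$ belongs to $\mathcal G$. Finally,

$$\mathsf K[-P^{-1}x]\;\mathsf U\;\mathsf K[-P^{-1}x]\;\mathsf J^{-1}(x,\zeta)=(Px,P^{-1}\zeta).\qquad∎$$

### 3.3 Stability Analysis

We begin with the capture. As in prescribed-time control (Song et al., 2017), it uses a gain that would blow up in finite time, but we stop before the singularity. After rescaling time, the growing gain acts as a strong damping.

**Proposition 4.** *For every $\epsilon\in(0,1/c)$, there is a segment, of some duration $T$, under which all admissible solutions have uniformly bounded velocity and satisfy*

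$$h(q(t))\le h(q(0))+\epsilon\quad\text{on }[0,T],\qquad h(q(T))\le h_*+\epsilon .$$

*Proof.* In (7), take $\Lambda=I$ and $\sigma=\mu e^{k_0y}/(\mu-t)^2$, with $k_0,\mu>0$. Put $\beta:=1-t/\mu$ and $u:=\beta\xi$. In this proof, use the time $s:=-\mu\log\beta$. Then

$$q'=Gu,\qquad u'=\frac{f(q)-u}{\mu}+\Gamma(q,u)-\beta Au+\beta^2w,\qquad f:=e^{k_0h}(\kappa_I-k_0p).$$

By (3) and Assumption 1, $|p|$ has a uniform positive lower bound on $Q\cap\{h\ge h_*+\epsilon/4\}$. Fix $k_0$ so large that $p^\top f\le-2c_2$ on this set, with a uniform $c_2>0$.

Let $R:=1+\sup|f|+\sup|\xi(0)|$, with suprema over all plants, $q\in Q$ and admissible initial states. For small $\mu$, we have $u^\top u'<0$ when $|u|=R$ and $q\in Q$. Thus $|u|\le R$ as long as $q\in Q$. The function $V:=h+\mu p^\top u$ then satisfies

$$V=h+O(\mu),\qquad V'=p^\top f+O(\mu).$$

Fix $\mu$ so small that $|V-h|\le\epsilon/4$, and that $V'\le-c_2$ whenever $V\ge h_*+\epsilon/2$. Then

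$$V(s)\le\max\{V(0)-c_2s,\ h_*+\epsilon/2\}.$$

It follows that $h\le h(q(0))+3\epsilon/4$, so $q$ never leaves $Q$. At a uniform time $s_1$, we also have $h\le h_*+3\epsilon/4$. Apply Proposition 2 with $T:=\mu(1-e^{-s_1/\mu})<\mu$. ∎

The hold must last for a time of order one, which amounts to $O(1/\delta)$ units of scaled time. Small nonconservative forces could overwhelm the damping over such an interval. We prevent this by making the undamped averaged system reversible and nonresonant. Formal first integrals for such systems are classical (Moser, 1973; Sevryuk, 1986), and we prove the uniform version needed here.

For an orthonormal basis $o_1,\dots,o_n$, write $\mathcal I_k(z):=(o_k^\top x)^2+(o_k^\top\zeta)^2$, so that $\sum_k\mathcal I_k=|z|^2$.

**Proposition 5.** *Fix $\eta\in(0,\frac12)$ and $N_0\ge1$. There exist a constant $K_0\ge1$, an orthonormal basis $o_k(E)$ continuous on $\mathcal E$, and uniformly bounded real numbers $\gamma_1,\dots,\gamma_n$, depending only on the plant and on $r$, such that*

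$$\gamma_1+\dots+\gamma_n=n\gamma$$

*and the following holds. Given $T,R,\epsilon>0$, there exist $K,\Delta_0>0$ such that, whenever*

$$\Delta(r,v)\le\Delta_0,\qquad v\le r^{-N_0}, \tag{13}$$

*and $m$ is a positive integer with $m\delta\le T$, there is a segment of duration $m\delta$ under which all solutions with $|z(0)|\le R$ satisfy*

$$\mathcal I_k(z_{\rm end})\le K_0e^{-\gamma_km\delta}\,\mathcal I_k(z(0))+\epsilon\qquad(k=1,\dots,n) \tag{14}$$

*and, throughout the segment,*

$$|q-q_*|\le Kr,\qquad|\xi|\le Kvr^{-\eta}. \tag{15}$$

*Proof.* The symbol $o(\cdot)$ refers to $\Delta\to0$ subject to $v\le r^{-N_0}$. Fix an integer $N$ with $\eta(N-1)>N_0+1$, and put

$$\rho:=r^\eta,\qquad\ell:=r/\rho,\qquad\chi:=\ell+\bar w\delta^2/\ell .$$

Since $\chi/\rho=r^{1-2\eta}+\bar wr/v^2$ and $\delta\ge r^{N_0+1}$, we have

$$\chi=o(\rho),\qquad\rho^{N+1}=o(\delta\rho^2). \tag{16}$$

*Step 1: the trap.* In (7), take $\Lambda=\operatorname{diag}\{\lambda,\lambda^2,\dots,\lambda^n\}$ and $\sigma=(\ell/\delta)^2\hat\sigma(t/\delta,y/\ell^2)$, where

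$$\hat\sigma(s,Y):=\sqrt2\,\nu\,(4+\cos\nu s\,\sin Y-2\cos2\nu s\,\cos Y),\qquad\nu\in2\pi\mathbb N .$$

This is an oscillating-stiffness trap of Kapitza type, arranged to work for every value of $h_*$.

Use the variable $Z:=\rho z$, which corresponds to the scales $(\ell,\ell/\delta)$. In this proof, $(x,\zeta)$ denotes the components of $Z$. By (7)–(9),

$$x'=\zeta+O(\chi),\qquad\zeta'=-\hat\sigma_Y\big(s,\phi+\tfrac12|x|^2\big)Wx-dA_*\zeta+O(\chi), \tag{17}$$

where $W:=E\Lambda E$, $A_*:=EA(q_*)E^{-1}$, $\phi:=h_*/\ell^2\bmod2\pi$, and $d=\delta$.

We treat the coefficient $d$ of the entire damping term in (8) as a free parameter in $[0,1]$. The remainders in (17) are then $O(\chi)$ in $C^{N+1}$ with respect to $(Z,d)$ on bounded sets. Let $\Phi_d$ be the time-one map of (17) on a fixed small ball around $0$.

*Step 2: nonresonance.* Without the remainders, $0$ is an equilibrium of (17) for every $d$. Let $L(d)$ be the time-one matrix of its linearization, and put $L:=L(0)$.

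By the min-max principle, the eigenvalues $\omega_1\ge\dots\ge\omega_n$ of $W$ satisfy $c_1^{-2}\lambda^k\le\omega_k\le c_1^2\lambda^k$. We can therefore fix $\lambda$ so small that, for all $E\in\mathcal E$,

$$0<|j^\top\omega|<\pi\qquad\text{for all }j\in\mathbb Z^n\text{ with }0<\textstyle\sum_k|j_k|\le N. \tag{18}$$

In particular, the eigenvalues are simple. Since $\mathcal E$ is convex, we can choose orthonormal eigenvectors $o_k(E)$ continuously.

For $d=0$, the linearization splits in this basis into the equations $x_k''=-\beta'(s)\omega_kx_k$, where

$$\beta(s):=\sqrt2\,(\sin\nu s\,\cos\phi+\sin2\nu s\,\sin\phi).$$

For every $\phi$, the function $\beta$ has mean $0$ and mean square $1$, and it vanishes at integer times. The variable $\tilde\zeta_k:=x_k'+\beta\omega_kx_k$ gives

$$x_k'=\tilde\zeta_k-\beta\omega_kx_k,\qquad\tilde\zeta_k'=\beta\omega_k\tilde\zeta_k-\beta^2\omega_k^2x_k .$$

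By averaging, as $\nu\to\infty$, the $k$th block of $L$ converges uniformly to the time-one matrix of $x_k''=-\omega_k^2x_k$. Each block has determinant one. Hence, for a fixed large $\nu$, the eigenvalues of $L$ are $e^{\pm i\vartheta_k}$, with $\vartheta_k$ real and $e^{ij^\top\vartheta}$ uniformly separated from $1$ for all $j$ in (18).

Let $u_k$ be complex linear functionals of unit norm with $u_k\circ L=e^{i\vartheta_k}u_k$. Each involves only the $k$th block. By compactness of the set of $(E,\phi)$, there is a constant $K_0$ with

$$K_0^{-1}\mathcal I_k\le|u_k|^2\le\mathcal I_k. \tag{19}$$

*Step 3: approximate first integrals without damping.* Let $\mathsf R(x,\zeta):=(x,-\zeta)$. The function $\hat\sigma$ is even and $1$-periodic in $s$, and $\Gamma$ is even in the velocity. Therefore the full map $\Phi_0$, including all remainders, satisfies $\mathsf R\Phi_0\mathsf R=\Phi_0^{-1}$ near $0$.

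The matrix $L-I$ is uniformly invertible. So $\Phi_0$ has a unique fixed point $Z_0$ in a uniform small ball, and $Z_0=O(\chi)$. Uniqueness gives $\mathsf RZ_0=Z_0$.

The derivative $\tilde L$ of $\Phi_0$ at $Z_0$ equals $L+O(\chi)$. It is real and conjugate to its inverse, so its spectrum is invariant under reflection in the unit circle. Its eigenvalues are simple and close to those of $L$, and hence they lie on that circle. Choose corresponding functionals $\tilde u_k=u_k+O(\chi)$. By reversibility, $\tilde u_k\circ\mathsf R$ is a multiple of $\overline{\tilde u_k}$. The factor has modulus one because $\mathsf R$ is an isometry. Thus $|\tilde u_k|^2$ is even under $\mathsf R$.

Consider the polynomials in $Z-Z_0$ with terms of degrees $2,\dots,N$. Let $\mathcal T$ act on them by composition with $\Phi_0$ followed by Taylor truncation. This operator is uniformly bounded and block triangular with respect to the degree. Its diagonal blocks are composition with $\tilde L$, and they are diagonalized by the monomials in $\tilde u_k,\overline{\tilde u_k}$.

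By Step 2, the monomials with eigenvalue $1$ are exactly the products of the $|\tilde u_k|^2$. All other eigenvalues are uniformly separated from $1$. Hence the spectral projector $\Pi$ onto the generalized $1$-eigenspace $\mathcal V$ of $\mathcal T$ is uniformly bounded.

We claim that $\mathcal T$ is the identity on $\mathcal V$. The lowest-degree part of any nonzero element of $\mathcal V$ is a polynomial in the $|\tilde u_k|^2$, so it is even under $\mathsf R$. Composition with $\mathsf R$ conjugates $\mathcal T$ to $\mathcal T^{-1}$ and therefore preserves $\mathcal V$. For $J\in\mathcal V$, the element $J-J\circ\mathsf R$ of $\mathcal V$ is odd, so it must vanish. Thus $\mathsf R$ acts trivially on $\mathcal V$, and $\mathcal T^2=I$ there. Since $\mathcal T+I$ is invertible on $\mathcal V$, the claim follows.

Define $J_k:=\Pi\big(|\tilde u_k(Z-Z_0)|^2\big)$. This real polynomial has uniformly bounded coefficients. By the triangular structure, its quadratic part is $|\tilde u_k(Z-Z_0)|^2$. For $Z=O(\rho)$, the claim and (16) give

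$$J_k(\Phi_0(Z))-J_k(Z)=o(\delta\rho^2),\qquad J_k=|u_k|^2+o(\rho^2),\qquad\nabla J_k=\nabla|u_k|^2+o(\rho). \tag{20}$$

*Step 4: the effect of damping.* Put $\Psi:=L^{-1}\partial_dL(0)$. Since $\det L(d)=e^{-d\operatorname{tr}A_*}$, we have $\operatorname{tr}\Psi=-n\gamma$. For $Z=O(\rho)$ and $0\le d\le\delta$, smooth dependence in (17) gives

$$\Phi_d(Z)=LZ+O(\chi+\rho^2+\delta\rho),\qquad\partial_d\Phi_d(Z)=L\Psi Z+O(\chi+\rho^2+\delta\rho).$$

Both remainders are $o(\rho)$. Integrating $\partial_dJ_k(\Phi_d(Z))$ over $[0,\delta]$ and using (20), we obtain

$$J_k(\Phi_\delta(Z))-J_k(Z)=2\delta\operatorname{Re}\big(\overline{u_k(Z)}\,u_k(\Psi Z)\big)+o(\delta\rho^2).$$

Expand $u_k\circ\Psi$ in the basis $\{u_j,\bar u_j\}$, and let $\psi_k$ be the coefficient of $u_k$. Set $\gamma_k:=-2\operatorname{Re}\psi_k$. These numbers are uniformly bounded, depend only on $(E,A_*,\phi)$, and have sum $-\operatorname{tr}\Psi=n\gamma$.

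Every other monomial in $\bar u_k\,(u_k\circ\Psi)$ is an eigenfunction of composition with $L$, with eigenvalue uniformly separated from $1$. So there is a uniformly bounded real quadratic form $S_k$ with

$$2\operatorname{Re}\big(\bar u_k\,(u_k\circ\Psi)\big)=-\gamma_k|u_k|^2+S_k\circ L-S_k .$$

For $Z=O(\rho)$, the function $\hat J_k:=J_k-\delta S_k$ therefore satisfies

$$\hat J_k(\Phi_\delta(Z))=(1-\delta\gamma_k)\hat J_k(Z)+o(\delta\rho^2),\qquad\hat J_k=|u_k|^2+o(\rho^2). \tag{21}$$

*Step 5: iteration.* Put $R_1^2:=K_0e^{T\sup|\gamma_k|}R^2+1$. Suppose that $m\delta\le T$ and that $|Z(s)|\le R_1\rho$ for $s=0,\dots,m-1$. Iterating (21) and using (19) gives

$$\mathcal I_k(Z(m))\le K_0e^{-\gamma_km\delta}\mathcal I_k(Z(0))+o(\rho^2),$$

with a remainder that is uniform in $m$. Summing over $k$ shows that $|Z(m)|\le R_1\rho$ for small $\Delta$. By induction, the estimate holds for all $m\le T/\delta$. Between integer times, (17) and Gronwall's inequality give $Z=O(\rho)$.

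This proves (14) and $|z|\le K$ for the averaged system. For fixed $r,v,m$, apply Proposition 2 with a sufficiently small tolerance. The additional dither velocity is $O(\ell/\delta)=O(vr^{-\eta})$, which gives (15). ∎

The numbers $\gamma_k$ are unknown and need not be positive. Combining holds with maneuvers leaves only their sum.

**Proposition 6.** *Let $a+b<\gamma_0$, and fix $\eta,N_0$ as in Proposition 5. There exist $T,K,\Delta_0>0$ such that, under (13), a segment of duration $T$ maps $\mathcal B(r,v)$ into $\mathcal B(re^{-aT},ve^{-bT})$ for every plant, with (15) holding throughout.*

*Proof.* Choose $T$ so large that

$$(n+1)K_0^{n/2}e^{-(\gamma_0-a-b)T/2}\le\tfrac12. \tag{22}$$

The reflection $P_k:=I-(o_k-o_{k+1})(o_k-o_{k+1})^\top$ is continuous in $E$ and equals its own inverse. The corresponding maneuver of Proposition 3 exchanges $\mathcal I_k$ and $\mathcal I_{k+1}$, up to its tolerance. Hence the maneuvers $P_1,\dots,P_{n-1}$ together permute the $\mathcal I_k$ cyclically.

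Keeping the same scales $r,v$, concatenate:

1. zero torque for a scaled time less than $n$;
2. $n$ rounds, each consisting of a hold of duration $m\delta$ and a cyclic permutation;
3. the maneuver with $P=e^{-(a-b)T/2}I$.

First ignore the tolerances, and suppose that $nm\delta=T$. Item 1 multiplies $|z|$ by at most $n+1$. All the holds have the same $\gamma_k$, and each modal amplitude occupies each index once. By (14), item 2 multiplies $|z|^2$ by at most

$$K_0^n e^{-m\delta(\gamma_1+\dots+\gamma_n)}\le K_0^ne^{-\gamma_0T}.$$

Item 3, followed by the change to the scales $(re^{-aT},ve^{-bT})$, multiplies $z$ by $e^{(a+b)T/2}$. By (22), the final norm is at most $\frac12$.

We now account for the errors. The number of operations is fixed, and the bounds on their amplification factors do not depend on the tolerances. So one radius $R$ bounds the states at all junctions for all tolerances at most $1$. Fix the tolerances so small that they add at most $\frac14$ to the bound on the final norm.

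This fixes the total scaled duration $T_1$ of the maneuvers. Take $m:=\lfloor(T/\delta-T_1)/n\rfloor$, and use item 1 to make the total duration exactly $T$. As $\Delta\to0$, we have $nm\delta\to T$, so the final norm is at most $1$ for small $\Delta_0$. The bounds (15) follow from Propositions 3 and 5. ∎

We can now prove the main result.

**Theorem 1.** *Let $\mathcal P$ satisfy Assumptions 1 and 2, and let $a>0$ and $b\in\mathbb R$.*

*(i) If a memoryless law achieves the rates $(a,b)$, then $a+b\le\gamma_0$.*

*(ii) Suppose that $a+b<\gamma_0$. Suppose also that either $b\le a/2$, or $b\le a$ and $g\equiv0$ for all plants. Then a memoryless law achieves the rates $(a,b)$. Given $\epsilon>0$, it can be chosen so that every admissible solution also satisfies*

$$h(q(t))\le h(q(0))+\epsilon\qquad\text{for all }t\ge0. \tag{23}$$

*Proof.* Part (i) follows from Proposition 1, since the admissible initial states of each plant have positive measure. For part (ii), put

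$$\iota:=\tfrac14(\gamma_0-a-b),\qquad a':=a+2\iota,\qquad b':=b+\iota,$$

$$\eta:=\min\{\tfrac13,\ \iota/a'\},\qquad N_0:=\max\{3,\ -b'/a'\}.$$

Since $a'+b'<\gamma_0$, Proposition 6 provides cycles of a fixed duration $T$ for the rates $(a',b')$.

We also use Proposition 3 with $P=I/3$, $R=1$ and tolerance $\frac18$. In the scales $(r/2,4v)$, its end point is within $\frac14$ of $(\frac23x,\frac34\zeta)$. This *compression* therefore maps $\mathcal B(r,v)$ into $\mathcal B(r/2,4v)$.

For $v\ge1$, we have $\Delta(r,v)\le(2+\bar w)r$. Choose $r_0\le1$ so that $(2+\bar w)r_0$ is below the thresholds $\Delta_0$ of both the cycle and the compression. Decrease $r_0$ so that their bounds $|q-q_*|\le Kr_0$ imply $q\in Q$ and $h\le h_*+\epsilon$. The law has three stages.

First, apply a capture with a sufficiently small tolerance. By Proposition 4 and (3), it respects (23) and takes all admissible states into $\mathcal B(r_0,v_0)$ for some uniform $v_0\ge1$.

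Second, apply compressions. Each one halves $vr^3$. After finitely many, all states lie in $\mathcal B(r_1,v_1)$ with $r_1\le r_0$ and $1\le v_1\le r_1^{-3}$.

Third, apply cycles forever, with the scales

$$r_{j+1}=r_je^{-a'T},\qquad v_{j+1}=v_je^{-b'T}\qquad(j\ge1).$$

The sequence $v_jr_j^{N_0}$ is nonincreasing because $b'+N_0a'\ge0$. The sequence $\Delta(r_j,v_j)$ is nonincreasing because $b'\le a'$, and either $2b'\le a'$ or $\bar w=0$. Hence (13) holds for every cycle.

During cycle $j$, the bounds (15) give

$$|q-q_*|=O(e^{-a'jT}),\qquad|\dot q|=O(e^{-(b'-\eta a')jT}).$$

We have $a'\ge a$ and $b'-\eta a'\ge b$. The first two stages have finite duration and uniformly bounded errors and velocities. This proves (4), and (23) follows from the choice of $r_0$. The junction times do not accumulate, so the law is smooth. ∎

**Corollary 1.** *Under Assumptions 1 and 2, a memoryless law achieving some rates $a,b>0$ exists if and only if $\gamma_0>0$. In that case, the supremum of the achievable $a$ is $\gamma_0$, whether one requires $b\ge0$ or $b>0$. If also $g\equiv0$ for all plants, the supremum of the achievable common rates $a=b$ is $\gamma_0/2$.*

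The a priori bounds can be replaced by a single tuning parameter.

**Corollary 2.** *For each $n$, there is a sequence of memoryless laws $F_1,F_2,\dots$ with the following property. Take any plant (1) with $\gamma>0$ whose cost has a nondegenerate global minimizer, no other critical point, and compact sublevel sets $\{h\le y\}$ for $y<\sup h$. Take any compact set of initial states. Then, for all sufficiently large $j$, the law $F_j$ drives $(q,\dot q)$ exponentially to $(q_*,0)$ from that set.*

*Proof.* The construction uses only a lower bound for $\gamma_0$ and the bounds of Assumption 2 up to order $N+3$. Use the lower bound $1/j$ and the rates $a=2b=1/(2j)$. Then $\eta=1/10$ and $N_0=3$, so $N=42$ serves for every $j$.

Let $F_j$ be the law for the family of all plants with $\gamma\ge1/j$ that satisfy Assumption 1 with $c=j$ and whose data are bounded by $j$ on $Q^+$ up to order $45$. For the given plant, choose $\bar h<\sup h$ strictly above the costs of the initial states. This is possible because $h$ has no maximum point. For all large $j$, the plant belongs to the $j$th family and the initial states are admissible. ∎

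**Remark 2.** If $D(q_*)$ is symmetric positive semidefinite, then $\gamma>0$ means simply that $D(q_*)\ne0$. One damped joint is enough, even if it is mechanically uncoupled from the others. If $\gamma_0=0$, every pointing rate $a$ is still achievable, but the infimum of the accompanying velocity growth rates is $a$.

**Remark 3.** If $\gamma_0>0$, truncation gives a periodic law with practical convergence. Fix $\epsilon\in(0,1/c)$ and take a law from Theorem 1 with $b>0$. Stop it at a junction where $h\le h_*+\epsilon$ and $|\dot q|\le\epsilon$ for all admissible solutions, and repeat it periodically. The terminal states are admissible. By (23), admissible solutions started at $t=0$ satisfy $h\le h_*+2\epsilon$ after the first period, with bounded torque and velocity.

## 4. Application to Antenna Pointing

The two-axis antenna of Wang et al. (2025) has elevation $\theta_1$ and azimuth $\theta_2$. Its Lagrangian model is (1) with $B=I$, $g=0$, and

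$$M=\operatorname{diag}\{I_y,\ I_a(\theta_1)\},\qquad I_a:=I_x\sin^2\theta_1+I_z\cos^2\theta_1,\qquad D=\operatorname{diag}\{d_1,d_2\}.$$

The mean centrifugal force of the dither in (7) is $\sigma\kappa_\Lambda$, where

$$\kappa_\Lambda=\lambda_2\,\frac{(I_x-I_z)\sin2\theta_1}{I_a(\theta_1)^2}\,e_1 .$$

This force generally does not vanish at the optimum. The corresponding term does not appear in the averaged system of Wang et al. (2025). We have retained it, and our proofs do not use the stability statements of that paper.

By Corollary 1, the supremum of the pointing rates with bounded velocity is

$$\gamma=\frac12\Big(\frac{d_1}{I_y}+\frac{d_2}{I_a(\theta_{1*})}\Big)$$

whenever this number is positive. It does not depend on the beam shape, within Assumption 1, and a gravity imbalance does not change it.

Take $I_x=0.0833$, $I_y=0.3083$, $I_z=0.15$ and $\theta_{1*}=\pi/4$, as in their example. The following values, in SI units, are evaluations of the formula and not simulations.

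| $d_1$ | $d_2$ | $\gamma$ | Exponential convergence of error and velocity |
|---|---|---|---|
| $0.1$ | $0.1$ | $0.591$ | possible |
| $0$ | $0.1$ | $0.429$ | possible |
| $-0.2$ | $0.1$ | $0.104$ | possible |
| $0$ | $0$ | $0$ | impossible |

In the third row, the friction of the azimuth bearing compensates for negative damping in elevation, although the controller measures neither angle and stores nothing.

## 5. Conclusion

For fully actuated mechanical systems satisfying Assumptions 1 and 2, the number $\gamma_0$ decides whether exponential memoryless extremum seeking is possible. When it is positive, it also equals the optimal pointing rate with bounded velocities. Uncertainty in the load, the input directions and the cost does not reduce the rate below this value.

The construction is an existence proof. The maneuvers come from a density argument, the law runs on a clock started at $t=0$, and exact convergence uses exact measurements and unbounded torques. We have not settled the boundary case $a+b=\gamma_0$, or the range $a/2<b\le a$ in the presence of a load. Optimal rates under torque limits and measurement noise also remain open.
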